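\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Hs}{\mathcal{H}^{s}(\mathbb{T}^{d})}
\newcommand{\qh}{\widehat{q}_{N;\tau}}

\title{A Direct Proof of Distribution-Free Coverage in Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural surrogate for a PDE predicts a function, but it can be calibrated against only finitely many Fourier modes. Patel and Tewari showed that a conformal ball calibrated on such data still covers the entire function once a margin is added to its squared radius. Their proof invokes conformal validity for the truncated function and then lifts it to the full function with a tail estimate. We give a proof with no lifting stage. We move the margin into the score, as a Sobolev penalty, after which every unobserved mode contributes a nonpositive term. Truncated data can then only overstate the score, and a count using symmetry gives the theorem. The proof is one paragraph, cites no result, and allows ties and exchangeable data. It also yields a smaller valid threshold, for which each calibration sample may be observed at its own, data-dependent resolution.
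\end{abstract}

\section{Introduction}\label{section:intro}
Engineering design increasingly relies on learned surrogates in place of numerical PDE solvers. A design optimized against a surrogate can be trusted only as far as the surrogate's error is controlled. Conformal prediction \cite{vovk,papadopoulos} offers such control without a model of the data distribution, by comparing a new error with errors measured on held-out samples.

When the outputs are functions, however, the held-out errors cannot be measured, because only part of each spectrum is recorded. The main theorem of Patel and Tewari \cite[Theorem 3.2]{pt} closes this gap. If the squared Sobolev norm of the output is at most $B(a)$ at input $a$, then adding $B(a)N^{-2\tau}$ to a quantile computed at truncation $N$ gives coverage of the whole output, in a norm with $\tau$ fewer derivatives. Their coverage results for particular PDEs and their suboptimality theorem for robust design are deduced from this statement.

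The only earlier proof that we know is theirs \cite[Appendix A]{pt}. It first covers the projection of the test function, by citing the conformal coverage theorem, and then passes from the projection to the function. That proof is already short, so any further saving is modest. In this manuscript, we show that its two stages become one if a different quantity is ranked. Our contributions are the following:

\begin{itemize}
    \item Proving the functional coverage theorem at full strength from the definitions, with one sign check and one count. The conformal coverage theorem is not assumed.
    \item Showing that each of these two ingredients can be recovered from the theorem, so that the proof contains no auxiliary result going beyond it.
    \item Obtaining from the same argument a smaller threshold, which stays valid when calibration resolutions are chosen after looking at the data.
\end{itemize}

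\section{Background}\label{section:background}
Only definitions are needed from the three areas involved.

\subsection{Conformal Prediction}
Split conformal prediction evaluates a fixed score on $N_C\ge1$ calibration samples. For a level $\alpha\in(0,1)$, its threshold is the $k$-th smallest of these values, counted with multiplicity, where
\[
    k:=\lceil (N_C+1)(1-\alpha)\rceil\in\{1,\dots,N_C+1\}.
\]
As usual, the threshold is $+\infty$ if $k=N_C+1$. Samples are \emph{exchangeable} if their joint law is invariant under permutations. In particular, i.i.d.\ samples are exchangeable.

\subsection{Sobolev Spaces}
Write $u_n$, $n\in\mathbb{Z}^d$, for the Fourier coefficients of a function $u$ on the torus $\mathbb{T}^d$. As in \cite{pt}, the space $\mathcal{H}^{t}(\mathbb{T}^d)$ carries the norm
\[
    \|u\|_t^2:=\sum_{n\in\mathbb{Z}^d}\lambda_n^{t}\,|u_n|^2,
    \qquad \lambda_n:=1+\|n\|_2^2 .
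\]
For an integer $N\ge1$, the truncation $\Pi_N$ keeps the coefficients with $|n|_\infty\le N$ and sets the others to zero.

\subsection{Neural Operators}\label{section:neural_operators}
A spectral neural operator at truncation $N$ predicts the retained coefficients. For our purposes, it is any measurable map $\G$ from an input space $\mathcal{A}$ into the range of $\Pi_N$. Thus $\G(a)_n=0$ whenever $|n|_\infty>N$. This is the standing convention of \cite[Section 3.1]{pt}, and the proof given there uses it as well.

\section{Method}\label{section:method}
We state the theorem and explain its proof in Section~\ref{section:calibration}. Two consequences follow in Sections~\ref{section:resolutions} and~\ref{section:robust}.

\subsection{Notation}
Fix real numbers $0\le\tau\le s$, an integer $N\ge1$, a level $\alpha\in(0,1)$, and a spectral operator $\G$ at truncation $N$. The calibration pairs are $(A^{(i)},U^{(i)})$ for $1\le i\le N_C$, and the test pair is $(A',U')=(A^{(0)},U^{(0)})$. All take values in $\mathcal{A}\times\Hs$. The probability $\PP$ is over all of the pairs jointly.

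\subsection{Penalized Spectral Calibration}\label{section:calibration}
The procedure of \cite{pt} uses the observable score
\begin{equation}\label{eqn:score}
    s_{N;\tau}(a,u):=\|\G(a)-\Pi_Nu\|_{s-\tau}^2
    =\sum_{|n|_\infty\le N}\lambda_n^{s-\tau}\,|\G(a)_n-u_n|^2 .
\end{equation}
We keep this procedure, but analyze it through the \emph{penalized score}
\begin{equation}\label{eqn:penalized}
    r(a,u):=\|\G(a)-u\|_{s-\tau}^2-N^{-2\tau}\|u\|_s^2 .
\end{equation}
This score may be negative, and it cannot be computed from truncated data. It has two useful properties. First, an upper bound on $r(A',U')$ is already a statement about the full test function, with the margin in place. Second, on each unobserved mode the penalty is at least as large as the error, so $r\le s_{N;\tau}$. A threshold computed from $s_{N;\tau}$ is therefore large enough for $r$. The complete proof of the theorem below is in Appendix~\ref{section:coverage_proof}.

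\begin{assumption}[Output Bound]\label{assumption:bound}
    The test pair satisfies $\|U'\|_s^2\le B(A')$ almost surely, where $B:\mathcal{A}\to[0,\infty)$ is measurable.
\end{assumption}

\begin{theorem}\label{thm:coverage}
    Suppose the calibration and test pairs are exchangeable and Assumption~\ref{assumption:bound} holds. Let $\qh$ be the $k$-th smallest of $s_{N;\tau}(A^{(i)},U^{(i)})$, $1\le i\le N_C$. Then
    \begin{equation}\label{eqn:coverage}
        \PP\left(\|\G(A')-U'\|_{s-\tau}^2\le\qh+B(A')N^{-2\tau}\right)\ge1-\alpha .
    \end{equation}
\end{theorem}

Theorem 3.2 of \cite{pt} is the case of i.i.d.\ pairs and $\tau\in\{1,\dots,s\}$. The score, threshold, margin and coverage level are the same.

\subsection{Calibration Across Resolutions}\label{section:resolutions}
The proof uses the observed scores only as upper bounds on the penalized scores. It never uses their exchangeability, and it never truncates the test function. Any better upper bounds can thus be substituted, including those from samples observed beyond the resolution of the model. The proof of the following is in Appendix~\ref{section:corollary_proofs}.

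\begin{corollary}\label{cor:resolutions}
    In the setting of Theorem~\ref{thm:coverage}, let $M_1,\dots,M_{N_C}\ge N$ be random integers that may depend on the data in any way. Let $\widetilde q$ be the $k$-th smallest of $r(A^{(i)},\Pi_{M_i}U^{(i)})$, $1\le i\le N_C$. Then \eqref{eqn:coverage} holds with $\widetilde q$ in place of $\qh$. Moreover, $\widetilde q\le\qh$, and $\widetilde q$ is nonincreasing in each $M_i$.
\end{corollary}

For example, one may inspect the calibration scores, record further modes of the samples near the threshold, and stop at any time.

\subsection{Robust Functional Predict-then-Optimize}\label{section:robust}
For completeness, we also recover the decision guarantee \cite[Theorem 3.6]{pt}. Put $\widehat q^{\,*}(a):=\qh+B(a)N^{-2\tau}$ and $\mathcal{C}^*(a):=\{v\in\Hs:\|\G(a)-v\|_{s-\tau}^2\le\widehat q^{\,*}(a)\}$. For a real objective $J[w,u]$ over a nonempty set $\mathcal{W}$ of designs, define
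\[
    \Delta^*(a,u):=\inf_{w\in\mathcal{W}}\ \sup_{v\in\mathcal{C}^*(a)}J[w,v]-\inf_{w\in\mathcal{W}}J[w,u],
\]
where the last infimum is assumed finite. The deduction, given in Appendix~\ref{section:corollary_proofs}, is that of \cite{prt,pt}.

\begin{corollary}\label{cor:subopt}
    In the setting of Theorem~\ref{thm:coverage}, suppose there is $L>0$ such that $|J[w,u]-J[w,v]|\le L\|u-v\|_{s-\tau}$ for all $w\in\mathcal{W}$ and $u,v\in\Hs$. Then, with probability at least $1-\alpha$,
    \[
        0\le\Delta^*(A',U')\le2L\sqrt{\qh+B(A')N^{-2\tau}} .
    \]
\end{corollary}

\section{Related Work}\label{section:related}
The theorem comes from work on conformal prediction for neural operators. The method of proof comes from work on calibration with imperfect labels.

\subsection{Conformal Prediction over Function Spaces}
The closest work is \cite{pt}. Its proof restricts to the event that the projected test function is covered, splits the test error into two sums, and bounds one by the quantile and the other by a Fourier tail estimate. The probability of the event is quoted from the conformal literature. A standard proof of the quoted fact that allows ties is \cite[Lemma 1]{tbcr}. Table~\ref{table:comparison} compares this combined argument with ours.

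\begin{table}[ht]
\centering
\caption{The steps in the two proofs of Theorem~\ref{thm:coverage}.}\label{table:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Proof in \cite{pt}, with \cite[Lemma 1]{tbcr}} & \textbf{Appendix~\ref{section:coverage_proof}}\\
\midrule
Unobserved modes & tail sum isolated and estimated & discarded by sign\\
Pooled quantile & equivalence of two coverage events & one inequality\\
Symmetry & rank count, inside the citation & rank count, written out\\
Coverage of $\Pi_NU'$ & intermediate result & not needed\\
Passage from $\Pi_NU'$ to $U'$ & two bounds added on that event & not needed\\
\bottomrule
\end{tabular}
\end{table}

Both proofs rest on the fact that $\lambda_n\ge N^2$ beyond the truncation, and the inequality $r\le s_{N;\tau}$ can also be extracted from the computation in \cite{pt}. The saving comes from where the inequality is used. The standard conformal proof already has to compare the calibration quantile with the quantile of the pooled sample. By applying the inequality to the calibration samples instead of the test sample, we let that same comparison account for the truncation.

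Millard, Lindemann and Baheri \cite{millard} also obtain function-space coverage by covering a discretization and then lifting, in their case under a bilipschitz assumption on the discretization map. Stent and Boull\'e \cite{stent} calibrate neural operators through a pointwise residual field, which leads to a different guarantee.

\subsection{Calibration with Dominating Scores}
The principle that calibration remains valid when observed scores dominate unobserved ones is not ours. It appears for noisy labels in Einbinder et al.\ \cite[Theorem 1]{einbinder}, for partial labels in Javanmardi et al.\ \cite{javanmardi}, and for treatment effects in Alaa, Ahmad and van der Laan \cite{alaa}. Signed scores that subtract a nominal width from an error are familiar from conformalized quantile regression \cite{romano}. The count over the pooled sample is the classical one \cite{vovk,tbcr}. What we add is the choice of the score \eqref{eqn:penalized}, under which spectral truncation becomes an instance of domination. None of these works is invoked in our proofs.

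\section{Discussion}\label{section:discussion}
Once the margin is treated as part of the score, functional coverage needs just one line more than the usual proof of scalar conformal coverage. Little room for further reduction remains, since Appendix~\ref{section:necessity} shows that the theorem implies both that line and scalar coverage for i.i.d.\ scores. The same appendix identifies the best constant in the margin. Two questions are left open. One is how much Corollary~\ref{cor:resolutions} shrinks prediction regions in practice, which we have not tested. The other is whether a similarly simple penalty exists for outputs sampled on a grid, where aliasing mixes observed and unobserved modes.

\begin{thebibliography}{99}
\bibitem{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{papadopoulos} H.~Papadopoulos, K.~Proedrou, V.~Vovk, and A.~Gammerman. Inductive confidence machines for regression. In \emph{European Conference on Machine Learning}, 2002.

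\bibitem{pt} Y.~Patel and A.~Tewari. Distribution-free robust predict-then-optimize in function spaces. arXiv:2602.08215, 2026.

\bibitem{prt} Y.~Patel, S.~Rayan, and A.~Tewari. Conformal contextual robust optimization. In \emph{International Conference on Artificial Intelligence and Statistics}, pages 2485--2493, 2024.

\bibitem{tbcr} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1904.06019.

\bibitem{millard} D.~Millard, L.~Lindemann, and A.~Baheri. Split conformal prediction in the function space with neural operators. arXiv:2509.04623, 2025.

\bibitem{stent} T.~Stent and N.~Boull\'e. Conformal uncertainty quantification guarantees for neural operators. arXiv:2608.28515, 2026.

\bibitem{einbinder} B.-S. Einbinder, S.~Feldman, S.~Bates, A.~N. Angelopoulos, A.~Gendler, and Y.~Romano. Label noise robustness of conformal prediction. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2209.14295.

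\bibitem{javanmardi} A.~Javanmardi, Y.~Sale, P.~Hofman, and E.~H\"ullermeier. Conformal prediction with partially labeled data. arXiv:2306.01191, 2023.

\bibitem{alaa} A.~Alaa, Z.~Ahmad, and M.~van der Laan. Conformal meta-learners for predictive inference of individual treatment effects. arXiv:2308.14895, 2023.

\bibitem{romano} Y.~Romano, E.~Patterson, and E.~J. Cand\`es. Conformalized quantile regression. In \emph{Advances in Neural Information Processing Systems}, 2019.
\end{thebibliography}

\newpage
\appendix

\section{Functional Coverage Guarantee}\label{section:coverage_proof}
\begin{theorem}[Theorem~\ref{thm:coverage}, restated]
    Suppose the calibration and test pairs are exchangeable and Assumption~\ref{assumption:bound} holds. Let $\qh$ be the $k$-th smallest of $s_{N;\tau}(A^{(i)},U^{(i)})$, $1\le i\le N_C$. Then
    \[
        \PP\left(\|\G(A')-U'\|_{s-\tau}^2\le\qh+B(A')N^{-2\tau}\right)\ge1-\alpha .
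    \]
\end{theorem}

\begin{proof}
    For all $a\in\mathcal{A}$ and $u\in\Hs$,
    \begin{equation}\label{eqn:sign}
        r(a,u)=\sum_{n\in\mathbb{Z}^d}\lambda_n^{s-\tau}
        \Big[\,|\G(a)_n-u_n|^2-(\lambda_n/N^2)^{\tau}\,|u_n|^2\Big]
        \le s_{N;\tau}(a,u),
    \end{equation}
    because the bracket never exceeds its first term, and it is nonpositive for $|n|_\infty>N$, where $\G(a)_n=0$ and $\lambda_n\ge N^2$. Let $R_i:=r(A^{(i)},U^{(i)})$, and let $Q$ be the $k$-th smallest of $R_0,\dots,R_{N_C}$. By \eqref{eqn:sign}, at least $k$ of the $R_i$ are at most $\qh$, so $Q\le\qh$. The $N_C+1$ events $\{R_i\le Q\}$ are equally likely by exchangeability, and at least $k$ of them always occur. Hence
    \[
        \PP(R_0\le\qh)\ge\PP(R_0\le Q)\ge\frac{k}{N_C+1}\ge1-\alpha .
    \]
    This proves the claim, since $R_0\ge\|\G(A')-U'\|_{s-\tau}^2-B(A')N^{-2\tau}$ almost surely.
\end{proof}

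\section{Resolution and Suboptimality Proofs}\label{section:corollary_proofs}
\begin{proof}[Proof of Corollary~\ref{cor:resolutions}]
    For $M\ge N$, the number $r(a,\Pi_Mu)$ is the partial sum over $|n|_\infty\le M$ of the series in \eqref{eqn:sign}. The terms with $|n|_\infty>N$ are nonpositive, so this partial sum is nonincreasing in $M$, and
    \[
        r(a,u)\le r(a,\Pi_Mu)\le r(a,\Pi_Nu)\le s_{N;\tau}(a,u).
    \]
    Order statistics are monotone in each entry, which gives the last two claims. The first inequality shows that at least $k$ of the $R_i$ are at most $\widetilde q$, whatever the $M_i$ are. Thus $Q\le\widetilde q$, and the proof in Appendix~\ref{section:coverage_proof} concludes as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subopt}]
    With probability at least $1-\alpha$, the function $U'$ lies in $\mathcal{C}^*(A')$, whose $\|\cdot\|_{s-\tau}$-diameter is at most $2\sqrt{\widehat q^{\,*}(A')}$. On this event, for every $w\in\mathcal{W}$,
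    \[
        J[w,U']\le\sup_{v\in\mathcal{C}^*(A')}J[w,v]\le J[w,U']+2L\sqrt{\widehat q^{\,*}(A')} .
    \]
    Taking infima over $w$ gives the result.
\end{proof}

\section{Necessity of the Ingredients}\label{section:necessity}
Nothing in this appendix is used above. All the examples have i.i.d.\ data.

\begin{remark}[The theorem implies both steps]
    Let every pair equal a fixed $(a,u)$, and take $B\equiv\|u\|_s^2$, $N_C=1$ and $\alpha=1/2$. Then $\qh=s_{N;\tau}(a,u)$ and the event in \eqref{eqn:coverage} is deterministic. The theorem then says exactly that $r(a,u)\le s_{N;\tau}(a,u)$, which is \eqref{eqn:sign}.

    Next, let $X_0,\dots,X_{N_C}\ge0$ be i.i.d., and let $X_{(k)}$ be the $k$-th smallest of $X_1,\dots,X_{N_C}$. Take $s=\tau=1$, $\G=0$, $A^{(i)}=X_i$ and $B(a)=a$, and let $U^{(i)}$ be the constant function $\sqrt{X_i}$. The theorem gives $\PP(X_0\le X_{(k)}+X_0N^{-2})\ge1-\alpha$ for every $N$. These events decrease to $\{X_0\le X_{(k)}\}$ as $N\to\infty$, so the scalar conformal guarantee follows, ties included.
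\end{remark}

\begin{remark}[The margin and the range of $\G$]
    Every unobserved mode has $\lambda_n\ge1+(N+1)^2$. The proof therefore also works with $N^{-2\tau}$ replaced throughout by $\kappa:=(1+(N+1)^2)^{-\tau}$. No smaller constant is possible. To see this, take the deterministic example above with $u(x)=\cos(2\pi(N+1)x_1)$ and $\G=0$. Then $\qh=0$, while the squared error is $\kappa B$.

    The same $u$ shows that the convention of Section~\ref{section:neural_operators} cannot be dropped. If $\G(a)=-tu$ were allowed, the squared error would exceed $\qh$ by $(2t+1)\|u\|_{s-\tau}^2$, which is larger than the margin for large $t$.
\end{remark}

\end{document}
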